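# Overshooting Momentum Based on Real Collisions: Exactly One Restitution Coefficient Accelerates on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**—ICSGD-Momentum uses a "collision factor" $1<\alpha<2$ against overshoot, but its update is a linear filter in which nothing rebounds. We ask what happens when the collision is real. Each step is $\alpha$ times the exact line-search step, and the momentum then bounces off the new gradient with a fixed restitution coefficient $e>0$. We answer the question for strongly convex quadratics with exact gradients and condition number $\kappa$. If $e<1/(\alpha-1)$, which includes the elastic collision, the method can stall away from the minimizer. If $e>1/(\alpha-1)$, its worst-case iteration count is of order $\kappa$. If $e=1/(\alpha-1)$, it is an over-relaxed Dai–Yuan method, and its sharp worst-case convergence factor is
$$\frac{\alpha\sqrt\kappa-(2-\alpha)}{\alpha\sqrt\kappa+(2-\alpha)}.$$
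In this last case, the relative loss at every step equals that of exact conjugate gradients on an explicit problem in which each eigenvalue is spread over an interval.

**Index Terms**—Momentum, overshoot, collision, conjugate gradients, inexact line search.

## 1 INTRODUCTION

Momentum speeds up gradient methods, but it also carries the iterate past its target. Zou et al. [1] address this overshoot with ICSGD-Momentum, which weights the current gradient by $\alpha$ and the accumulated gradients by $\alpha-1$. The weights are inspired by elastic collisions. The resulting update is a fixed linear filter, an instance of quasi-hyperbolic momentum [2].

This suggests a question. *If the iterate is allowed to overshoot, and its momentum really collides with the gradient it meets, how hard should it bounce?*

Let $f(\theta)=\frac12\langle\theta,H\theta\rangle$ on $\mathbb R^d$, where $H$ is symmetric, $0\prec mI\preceq H\preceq LI$ and $\kappa=L/m$. Write $f_t=f(\theta_t)$ and $g_t=H\theta_t$. From $\theta_0\ne0$ and $p_0=-g_0$, alternate a flight and a collision:
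$$\theta_{t+1}=\theta_t-\alpha\frac{\langle g_t,p_t\rangle}{\langle p_t,Hp_t\rangle}p_t,\qquad
p_{t+1}=p_t-(1+e)\frac{\langle g_{t+1},p_t\rangle}{\|g_{t+1}\|^2}g_{t+1}.\tag{1}$$
The flight passes the lowest point of its line by the fraction $\alpha-1$. The collision is Newton's impact law: it keeps the component of the momentum tangent to the level set and multiplies the normal component by $-e$. We call (1) *Rebound-Momentum*. Table 1 compares its direction $-u_t$ with those of related methods.

TABLE 1: Three ways of combining current and past gradients

| Method | Key step | Step length |
|---|---|---|
| ICSGD-Momentum [1] | $u_t=\alpha g_t+(\alpha-1)\sum_{i\le t}\mu^{t-i}g_i$ | preset |
| Conjugate gradients (CG) [3] | $u_t=g_t+\frac{\lVert g_t\rVert^2}{\lVert g_{t-1}\rVert^2}u_{t-1}$ | exact |
| Rebound-Momentum, $e=\frac1{\alpha-1}$ | $u_t=\alpha g_t+\frac{\lVert g_t\rVert^2}{\lVert g_{t-1}\rVert^2}u_{t-1}$, $u_0=g_0$ | $\alpha\times$ exact |

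The last row generates the same iterates as the Dai–Yuan method [4] with an over-relaxed step. Convergence of CG-type methods is known under Wolfe steps [4] and relaxed closed-form steps [5], but those results give no acceleration. The worst-case rates of [6] assume exact line search, and the accelerated guarantee of [7] uses Nesterov steps as a safeguard. The classical CG analysis needs conjugacy, which overshoot destroys. Even one wrong initial direction generally removes finite termination [8].

The closest result is due to Greenbaum [9]. She showed that slightly perturbed CG behaves like exact CG on a larger matrix whose eigenvalues lie in tiny intervals around the original ones. Our perturbation is of order one, and we identify the equivalent problem in closed form. We know of no earlier $O(\sqrt\kappa)$ bound for the Dai–Yuan method when every step misses the line minimum by a fixed fraction.

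For $\alpha=2$ and $e=1$, (1) is the billiard in an ellipsoid. Our conserved quantity deforms the classical generating function of its integrals [10]. The link between CG and continued fractions goes back to [3]. Bounces have also been used in optimization for exploration [11] and for constraints [12].

The contributions are the following, for fixed $\alpha\in(1,2)$ and quadratic $f$.

1) For $e=1/(\alpha-1)$, we find the loss at every step, the asymptotic rate on every instance, and the sharp worst-case rate (Theorems 2.2 and 2.3).

2) We prove that no other constant $e>0$ accelerates in the worst case (Theorems 2.4 and 2.5).

3) We show that the Dai–Yuan recursion stays accelerated when the overshoot changes with bounded total variation (Theorem 2.6).

## 2 The Details of the Rebound-Momentum Algorithm

Put
$$r=\alpha-1,\qquad b=1-\frac\alpha2,\qquad q=\frac{2-\alpha}{\alpha},\qquad \beta=\frac1{er}.$$
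A flight multiplies the slope $\langle g,p\rangle$ by $-r$, and a collision multiplies it by $-e$. Hence $\langle g_t,p_t\rangle<0$ for all $t$, and (1) is always defined.

Set $v_t=p_t/|\langle g_t,p_t\rangle|$. Then $\langle g_t,v_t\rangle=-1$, $\langle g_{t+1},v_t\rangle=r$, $v_0=-g_0/\|g_0\|^2$, and
$$\begin{aligned}\theta_{t+1}&=\theta_t+\ell_tv_t,&\ell_t&=\frac{\alpha}{\langle v_t,Hv_t\rangle},\\
v_{t+1}&=\beta v_t-c_{t+1}g_{t+1},&c_{t+1}&=\frac{1+\beta r}{\|g_{t+1}\|^2}.\end{aligned}\tag{2}$$
Expanding squares gives
$$f_t-f_{t+1}=b\ell_t=\frac{1-r^2}{2\langle v_t,Hv_t\rangle},\qquad
\|v_{t+1}\|^2=\beta^2\|v_t\|^2+\frac{1-\beta^2r^2}{\|g_{t+1}\|^2}.\tag{3}$$
In particular, the loss decreases at every step.

We call $e=1/r$, that is $\beta=1$, the *critical* restitution. In this case $v_{t+1}$ is a positive multiple of the Dai–Yuan direction $-g_{t+1}+\|g_{t+1}\|^2v_t/\langle v_t,g_{t+1}-g_t\rangle$. With $\beta=1$ and $\alpha=1$, recursion (2) is CG.

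### 2.1 Convergence Analysis for the Critical Restitution

In the next lemma, $H$ may be any bounded self-adjoint operator on a real Hilbert space with spectrum in $(0,\infty)$. For $z>0$ and nonzero vectors $g,v$, let $R=(H+z)^{-1}$ and define
$$A=\langle g,Rg\rangle,\qquad B=-z\langle g,Rv\rangle,\qquad C=\langle v,HRv\rangle,$$
$$F=(B-b)^2+zAC,\qquad W=\frac{\sqrt F+B-b}{zC}=\frac{A}{\sqrt F-B+b}>0.\tag{4}$$

**Lemma 2.1:** Let $0<\alpha<2$ and $\langle g,v\rangle=-1$. Put $\ell=\alpha/\langle v,Hv\rangle$ and $g'=g+\ell Hv$. Assume $g'\neq0$, and put $c=\alpha/\|g'\|^2$ and $v'=v-cg'$. Then $F(g,v)=F(g',v)=F(g',v')$, and
$$W(g,v)=\ell+\frac1{zc+1/W(g',v')}.\tag{5}$$

*Proof.* We use $HR=I-zR$. In passing from $(g,v)$ to $(g',v)$, the value $C$ is unchanged, $B$ becomes $B-z\ell C$, and $A$ becomes
$$A+2\ell(B-1)+\ell(\alpha-z\ell C)=A+2\ell(B-b)-z\ell^2C.$$
Substitution shows that $F$ is unchanged. The first formula for $W$ then gives $W(g',v)=W(g,v)-\ell$.

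Now evaluate $A,B,C$ at $(g',v)$, where $\langle g',v\rangle=\alpha-1$. In passing to $(g',v')$, the value $A$ is unchanged, $B$ becomes $B+zcA$, and $C$ becomes
$$C-2c(B+\alpha-1)+c(\alpha-zcA)=C-2c(B-b)-zc^2A.$$
Again $F$ is unchanged. The second formula for $W$ gives $1/W(g',v')=1/W(g',v)-zc$, and (5) follows. ∎

Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $H$ on whose eigenspaces $g_0$ has a nonzero projection. Let $w_i$ be the corresponding fractions of $\|g_0\|^2$, and put $\lambda_0=0$. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $P(0)=1$.

**Theorem 2.2:** Let $1<\alpha<2$ and $e=1/r$. The equation
$$\sum_{j=1}^n\frac{w_j\,a}{\lambda_j-a}=\frac{b^2}{r}$$
has exactly one root $a_i$ in each interval $(\lambda_{i-1},\lambda_i)$, and $\prod_i(a_i/\lambda_i)=q^2$. The formula
$$d\sigma(\lambda)=\frac{\alpha}{2\pi r\lambda}\prod_{i=1}^n\left|\frac{\lambda-a_i}{\lambda-\lambda_i}\right|^{1/2}d\lambda
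\quad\text{on}\quad E=\bigcup_{i=1}^n[a_i,\lambda_i]\tag{6}$$
defines a probability measure, and for every $t\ge0$,
$$f_t=b\,\|g_0\|^2\min_{P\in\mathcal P_t}\int\frac{P(\lambda)^2}{\lambda}\,d\sigma(\lambda).\tag{7}$$

Thus $f_t/f_0$ is exactly the relative loss of CG for the spectral measure $\sigma$. The intervals have total logarithmic length $2\ln\frac{\alpha}{2-\alpha}$, whatever the spectrum and the starting point.

*Proof.* By scaling, assume $\|g_0\|=1$. For later use, Steps 1 and 2 treat any probability measure $\nu$ on $[m,L]$, with $H$ acting as multiplication by $\lambda$ on $L^2(\nu)$ and $g_0=1$. The theorem is the case $\nu=\sum_iw_i\delta_{\lambda_i}$.

*Step 1: construction of $\sigma$.* Let $S(z)=\int\frac{z}{\lambda+z}d\nu(\lambda)$. At $(g_0,v_0)$ we have $A=S/z$, $B=S$ and $C=1-S$, so
$$F(z)=b^2+rS(z).\tag{8}$$
This function maps the upper half-plane into itself. Since $b^2/r=q^2/(1-q^2)$, it is positive for real $z\notin[-L,-q^2m]$. Using the principal square root, define
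$$M(z)=\frac{\sqrt{F(z)}-b}{r}.$$
Then $M$ is analytic outside $[-L,-q^2m]$, including at infinity, and is real on the rest of the real axis. It preserves the upper half-plane, with $M(0)=0$ and $M(\infty)=1$.

The Nevanlinna representation gives $M(z)=1-\int(\lambda+z)^{-1}d\tau(\lambda)$ for a finite positive measure $\tau$ on $[q^2m,L]$. Because $M(0)=0$, the measure $d\sigma=d\tau/\lambda$ has mass one, and
$$M(z)=\int\frac z{\lambda+z}\,d\sigma(\lambda).$$
By Stieltjes inversion, the absolutely continuous part of $\sigma$ has density
$$\frac1{\pi r\lambda}\operatorname{Im}\sqrt{F(-\lambda+i0)}.\tag{9}$$

*Step 2: (7) holds whenever $\sigma$ has infinite support.* Write $W_t=W(g_t,v_t)$. We have $\sqrt F=rM+b$ and $S=M(rM+2b)$. Therefore (4) gives
$$\frac1{W_0}=\frac{z(rM+2b-S)}S=z\left(\frac1M-1\right).$$

Now run CG, that is (2) with $\alpha=\beta=1$, for multiplication by $\lambda$ on $L^2(\sigma)$ and initial gradient $1$. Mark its quantities with hats. Each $\hat g_t$ is a polynomial with value one at zero, so it is nonzero in $L^2(\sigma)$ and the run never terminates.

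Initially $\hat A=M/z$, $\hat B=M$, $\hat C=1-M$ and $\hat b=1/2$. Thus $\hat F=1/4$ and
$$1/\hat W_0=z(1/M-1)=1/W_0.$$

By (5) and the positivity of $W$, we have $0<W_t-\ell_t<1/(zc_{t+1})$ and $W_{t+1}>\ell_{t+1}$. Hence
$$\ell_t=\lim_{z\to\infty}W_t(z),\qquad c_{t+1}=\lim_{z\to\infty}\frac1{z(W_t(z)-\ell_t)}.$$
So the function $W_t$ determines $W_{t+1}$ through (5), by a rule that does not involve $\alpha$. Induction gives $W_t=\hat W_t$ for all $t$.

As $z\downarrow0$, (4) gives $W_t\to f_t/b$ and $\hat W_t\to2\hat f_t$. The minimizing property of CG [3] states that $2\hat f_t=\min_{P\in\mathcal P_t}\int P^2\lambda^{-1}d\sigma$. This proves (7).

*Step 3: the finite case.* Here $F(-\lambda)=b^2-r\sum_jw_j\lambda/(\lambda_j-\lambda)$. On each interval $(\lambda_{i-1},\lambda_i)$ it decreases strictly from $b^2$ or $+\infty$ to $-\infty$, which gives the root $a_i$. Since $F$ is rational of degree $n$ and $F(\infty)=\alpha^2/4$,
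$$F(z)=\frac{\alpha^2}4\prod_{i=1}^n\frac{z+a_i}{z+\lambda_i}.$$
Setting $z=0$ gives $\prod_i(a_i/\lambda_i)=q^2$.

The function $M$ extends continuously from above to the real axis, except at the points $-\lambda_i$, where it is $O(|z+\lambda_i|^{-1/2})$. Thus $\sigma$ has no singular part, and (9) becomes (6). Its support is infinite, so Step 2 applies. ∎

We next use a standard consequence of the Erdős–Turán criterion [13, Chs. 3–4]. Let $J\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Let $\omega$ be a finite measure on $J$ with an almost everywhere positive density. Then
$$\lim_{t\to\infty}\Big(\min_{P\in\mathcal P_t}\int P^2d\omega\Big)^{1/(2t)}=\exp(-G_J(0)),\tag{10}$$
where $G_J$ is the Green function of $\mathbb C\setminus J$ with pole at infinity. For $J=[a,L]$, the limit is $(\sqrt L-\sqrt a)/(\sqrt L+\sqrt a)$.

**Theorem 2.3:** Let $1<\alpha<2$, $e=1/r$ and $\rho=(\sqrt\kappa-q)/(\sqrt\kappa+q)$.

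(a) On every instance, $f_t\le4\rho^{2t}f_0$ for all $t$, and $(f_t/f_0)^{1/(2t)}\to\exp(-G_E(0))$.

(b) The factor $\rho$ is sharp: $(\sup f_t/f_0)^{1/(2t)}\to\rho$. The supremum is over all dimensions, all $H$ with spectrum in $[m,L]$, and all $\theta_0\ne0$.

(c) Let $N=\lceil2+2q^{-2}\ln\kappa\rceil$. For integers $k\ge0$ and $t\ge2kN^{n-1}$, we have $f_t\le\exp(-2q^2k)f_0$.

*Proof.* By (7),
$$f_t/f_0\le\max_{\lambda\in E}P(\lambda)^2\qquad\text{for every }P\in\mathcal P_t.\tag{11}$$

(a) Since $E\subset[q^2m,L]$, the normalized Chebyshev polynomial of this interval gives the bound. The limit follows from (7) and (10).

(b) If $\kappa=1$, then $f_t=r^{2t}f_0$ and $\rho=r$. Otherwise take $0<\varepsilon<1$ and $\nu=(1-\varepsilon)\delta_m+\varepsilon\,\mathrm{Unif}[m,L]$. For $m<\lambda<L$, the boundary value $F(-\lambda+i0)$ is finite and has positive imaginary part. For $0<\lambda<m$,
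$$F(-\lambda)\le b^2-r(1-\varepsilon)\frac{\lambda}{m-\lambda}.$$
This is negative when $\lambda>a_\varepsilon:=mb^2/(b^2+r(1-\varepsilon))$.

So the density (9) is positive almost everywhere on $[a_\varepsilon,L]$. By Step 2 and (10),
$$\liminf_{t\to\infty}(f_t/f_0)^{1/(2t)}\ge\frac{\sqrt L-\sqrt{a_\varepsilon}}{\sqrt L+\sqrt{a_\varepsilon}}.$$
For fixed $t$, the ratio $f_t/f_0$ is computed from finitely many moments $\int\lambda^jd\nu$, $j\ge-1$, by rational operations with nonzero denominators. Finitely supported measures therefore approximate it arbitrarily well, so it is at most the supremum in (b). Finally, $a_\varepsilon\to q^2m$ as $\varepsilon\to0$. Part (a) supplies the matching upper bound.

(c) We use a multiscale polynomial in the manner of [14]:
$$P(\lambda)=\prod_{i=1}^n(1-\lambda/\lambda_i)^{N^{i-1}},\qquad\deg P\le2N^{n-1}.$$
On $[a_j,\lambda_j]\subset[q^2\lambda_j,\lambda_j]$, the number $|1-\lambda/\lambda_i|$ is at most $\kappa$ for $i<j$, at most $\exp(-q^2)$ for $i=j$, and at most $1$ for $i>j$. For $j=1$ this gives $|P|\le\exp(-q^2)$. For $j\ge2$ it gives
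$$\ln|P|\le N^{j-2}(2\ln\kappa-q^2N)\le-q^2.$$
Apply (11) to $P^k$. ∎

### 2.2 Convergence Analysis for Other Restitutions

Below the critical value, infinitely many collisions occur along a path of finite length. This resembles inelastic collapse in granular media [15].

**Theorem 2.4:** Let $1<\alpha<2$ and $0<e<1/r$. There is a dimension $d=d(\alpha,e)$ such that, for every sufficiently large $\kappa$, some instance with condition number $\kappa$ has $f_t\ge f_0/2$ for all $t$.

*Proof.* Let $\gamma=r\max(e,1)<1$. We have $\|p_{t+1}\|\ge\min(e,1)\|p_t\|$, while $\langle g_t,p_t\rangle$ is multiplied by $er$ at each iteration. Hence $\|v_{t+1}\|\ge\|v_t\|/\gamma$, and (3) gives
$$f_t-f_{t+1}\le\frac{\gamma^{2t}\|g_0\|^2}{2m}.\tag{12}$$
Choose $T\geq1$ with $\gamma^{2T}/(1-\gamma^2)\le1/8$. For $m<1/T$, take
$$H=\operatorname{diag}(m,1/T,2/T,\dots,1),\qquad g_0=(1,T^{-1/2},\dots,T^{-1/2}).$$
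Then $\|g_0\|^2=2$ and $f_0\ge1/(2m)$. By (12), all steps with $t\ge T$ together remove at most $f_0/4$.

For $t<T$, the recursion for $(g_t,v_t)$, with $g_{t+1}=g_t+\ell_tHv_t$, is also defined at $m=0$. Indeed, by induction $v_t=Q_t(H)g_0$ with $\deg Q_t\le t$, and $Q_t\neq0$ because $\langle g_t,v_t\rangle=-1$. This polynomial cannot vanish at all $T$ positive eigenvalues, so $\langle v_t,Hv_t\rangle>0$. Also $g_{t+1}\ne0$, because $\langle g_{t+1},v_t\rangle=r$.

By continuity, $\ell_0,\dots,\ell_{T-1}$ stay bounded as $m\to0$. The first $T$ steps remove $b\sum_{t<T}\ell_t$, which is therefore at most $f_0/4$ for small $m$. ∎

Above the critical value, the method always converges, but it can zigzag forever.

**Theorem 2.5:** Let $1<\alpha<2$ and $e>1/r$, so that $0<\beta<1$. On every instance,
$$f_{t+1}\le\Big(1-\frac{(1-r^2)(1-\beta^2)}{\kappa}\Big)f_t.$$
Conversely, there is $\Gamma=\Gamma(\alpha,e)$ such that, for all sufficiently large $\kappa$, the instance $H=\operatorname{diag}(1/\kappa,1)$, $g_0=(1,1)$ satisfies
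$$f_t\ge\tfrac12(1-\Gamma/\kappa)^{2t}f_0\qquad\text{for all }t.$$

*Proof.* For $j\le t$ we have $\|g_j\|^2\ge2mf_j\ge2mf_t$. The second identity in (3) gives $\|v_t\|^2\le1/(2m(1-\beta^2)f_t)$. The first identity then gives the upper bound.

For the lower bound, put $m=1/\kappa$ and describe a state by
$$x=-g^{(1)}v^{(1)},\qquad y=|g^{(2)}/g^{(1)}|,$$
where superscripts denote coordinates. Then $-g^{(2)}v^{(2)}=1-x$, and initially $(x,y)=(1/2,1)$. For $0<x<1$, let
$$\delta=\ell m\,(v^{(1)})^2=\frac{\alpha mx^2y^2}{mx^2y^2+(1-x)^2}.$$
A flight multiplies $g^{(1)}$ by $(x-\delta)/x$ and $g^{(2)}$ by $-(r+x-\delta)/(1-x)$. When $\delta<x$, one iteration is therefore the map $\Phi_m$ given by
$$y'=y\,\frac{x(r+x-\delta)}{(1-x)(x-\delta)},\qquad x'=\beta(x-\delta)+\frac{1+\beta r}{1+y'^2}.$$

We construct a trapping region for $\Phi_0$, where $\delta=0$. Fix $\bar x<1$ larger than each of $\frac12$, $\beta$ and $\frac{1+\beta r}{1+2r}$. Choose
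$$K=\frac1{1-\beta}\Big(\frac1r+\frac1{1-\bar x}\Big),\qquad D>K+\max\Big(0,\frac12\ln\frac{2K}{\ln(1/r)}\Big),$$
and set
$$\Omega=\Big\{(x,y):\ y>0,\ \ \frac1{1+y^2}\le x\le\bar x,\ \ \ln y+Kx\le D\Big\}.$$
This is a compact subset of $(0,1)\times(0,\infty)$ containing $(1/2,1)$. Let $(x,y)\in\Omega$ and $(x',y')=\Phi_0(x,y)$. We check that the three constraints hold strictly at $(x',y')$.

First, $x'>1/(1+y'^2)$ directly from the formula for $x'$.

Second, $y^2\ge(1-x)/x$ implies
$$1+y'^2\ge1+\frac{(r+x)^2}{x(1-x)}\ge\frac{1+2r}{1-x}.$$
Hence $x'\le\beta x+\frac{1+\beta r}{1+2r}(1-x)<\bar x$.

Third, $\ln\frac{r+x}{1-x}\le\ln r+K(1-\beta)x$, so
$$\ln y'+Kx'\le D+\ln r+\frac{2K}{1+y'^2}.$$
If $2K/(1+y'^2)<\ln(1/r)$, the right side is less than $D$. Otherwise $y'^2<2K/\ln(1/r)$, and then $\ln y'+Kx'<D$ by the choice of $D$.

Thus $\Phi_0$ maps $\Omega$ into its interior. On $\Omega$ we have $\delta/x\le\Gamma m$ for a constant $\Gamma$, and $\Phi_m\to\Phi_0$ uniformly. So $\Phi_m(\Omega)\subset\Omega$ for small $m$, and $g_t^{(1)}\ge(1-\Gamma m)^t$ for all $t$. The claim follows from $f_t\ge(g_t^{(1)})^2/(2m)$ and $f_0\le1/m$. ∎

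### 2.3 Convergence Analysis for Varying Overshoot

Run (2) with $\beta=1$, using $\alpha_t$ and $r_t=\alpha_t-1$ at step $t$. This is the Dai–Yuan method with variable inexact steps. If a gradient vanishes, the method stops and all later losses are zero.

**Theorem 2.6:** Suppose $|\alpha_t-1|\le s<1$ for all $t$, and $V=\sum_t|\alpha_{t+1}-\alpha_t|<\infty$. Then for all $t\ge0$ and $k\ge1$,
$$f_{t+k}\le\frac{(2+V)^4\,\kappa}{(1-s^2)^2\,k^2}\,f_t.$$
For fixed $s$ and $V$, relative loss $\varepsilon$ is therefore reached in $O(\sqrt\kappa\ln(2/\varepsilon))$ steps.

*Proof.* Assume $f_{t+k}>0$. Let $b_j=1-\alpha_j/2$ and $X_j=B_j+i\sqrt{zA_jC_j}$, with $A_j,B_j,C_j$ evaluated at $(g_j,v_j)$. Lemma 2.1 says that $|X_{j+1}-b_j|=|X_j-b_j|$.

As in (8), $|X_0-b_0|^2=b_0^2+r_0S(z)$. This lies between $b_0^2$ and $\alpha_0^2/4$, so it is at most one. The triangle inequality gives $|X_j-b_j|\le1+V/2$. With $\Lambda=2+V$, we obtain $zA_jC_j\le\Lambda^2/4$ for every $z>0$.

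At $z=m$ we have $A_j\ge f_j$ and $C_j\ge\|v_j\|^2/2$. At $z=L$ we have $A_j\ge\|g_j\|^2/(2L)$ and $C_j\ge\langle v_j,Hv_j\rangle/(2L)$. Hence
$$\|v_j\|^2\le\frac{\Lambda^2}{2mf_j},\qquad\|g_j\|^2\langle v_j,Hv_j\rangle\le L\Lambda^2.$$
Combining these bounds with (3) gives
$$\sum_{j=t}^{t+k-1}\|g_j\|^2\le\frac{2L\Lambda^2f_t}{1-s^2},\qquad
\sum_{j=t}^{t+k-1}\frac1{\|g_j\|^{2}}\le\frac{\|v_{t+k}\|^2}{1-s^2}\le\frac{\Lambda^2}{2m(1-s^2)f_{t+k}}.$$
By the Cauchy–Schwarz inequality, the product of the two sums is at least $k^2$. ∎

### 2.4 Pseudo-code for Rebound-Momentum

The critical method uses one product with $H$ per iteration and needs neither $m$ nor $L$.

**Algorithm 1** Rebound-Momentum with critical restitution

> **Input:** $\theta_0$, its gradient $g_0\neq0$, $\alpha\in(1,2)$ and $T$.
> **Output:** $\theta_T$.
> $v_0=-g_0/\|g_0\|^2$;
> **for** $t=0,\dots,T-1$ **do**
> &emsp;$h=Hv_t$; $\ \ell=\alpha/\langle v_t,h\rangle$;
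> &emsp;$\theta_{t+1}=\theta_t+\ell v_t$; $\ g_{t+1}=g_t+\ell h$;
> &emsp;$v_{t+1}=v_t-\alpha g_{t+1}/\|g_{t+1}\|^2$.
> **end for**

## 3 Examples and Discussions

### 3.1 Function Optimization

On the test function $(x-1)^2+2$ of [1], every flight multiplies the error by $1-\alpha$, whatever $e$ is. A one-dimensional test therefore cannot distinguish the collision laws.

In two dimensions the difference is already exponential. Reducing the loss by a factor of ten takes $O(1+\ln\kappa)$ steps at the critical restitution, by Theorem 2.3(c). At any fixed larger restitution it can take $\Omega(\kappa)$ steps, by Theorem 2.5.

For an exact check of (7), take $H=\operatorname{diag}(1,3)$, $g_0=(1,1)$ and $\alpha=3/2$. Algorithm 1 gives
$$f_0=\tfrac23,\qquad f_1=\tfrac7{24},\qquad f_2=\tfrac{157}{1842}.$$
Here $E=[\frac{10-\sqrt{73}}9,1]\cup[\frac{10+\sqrt{73}}9,3]$. Expanding $S=(M^2+M)/2$ shows that the moments of $\sigma$ of orders $-1,\dots,3$ are $\frac43,1,\frac43,\frac{74}{27},\frac{1676}{243}$. Substituting them into (7) returns the same three losses.

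### 3.2 The Cost of Overshoot

Since $\ln(1/\rho)\ge2q/\sqrt\kappa$, Algorithm 1 reaches $f_t\le\varepsilon f_0$ once
$$t\ge\frac{\alpha}{2-\alpha}\cdot\frac{\sqrt\kappa}{4}\ln\frac4\varepsilon.$$
This is the classical CG bound multiplied by $\alpha/(2-\alpha)$. For the value $\alpha=1.1$ used in [1], the multiplier is $11/9$ and the critical restitution is $e=10$. The elastic value $e=1$ becomes critical only in the limit $\alpha\to2$, where the loss no longer decreases.

Exact CG minimizes over the same Krylov space, so Algorithm 1 never outperforms it. The theorems measure how much acceleration survives a persistent line-search error. They concern quadratics with exact gradients, and give no guarantee for ICSGD-Momentum itself or for stochastic training.

## 4 Conclusions

We replaced the collision analogy behind ICSGD-Momentum with Newton's impact law. On strongly convex quadratics with a fixed step factor $\alpha\in(1,2)$, exactly one constant restitution, $e=1/(\alpha-1)$, accelerates in the worst case. Softer collisions can stall, and harder ones have the worst-case order of gradient descent. At the critical value, the loss curve is that of conjugate gradients on a spectrum spread over intervals of total logarithmic length $2\ln\frac{\alpha}{2-\alpha}$.
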